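# Solvable Sub-instances in Many-to-Many Non-bipartite Stable Matching with Bounded Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Tan, every Stable Roommates instance becomes solvable after deleting at most a third of its agents. We ask whether a constant fraction of the agents can also be kept in the many-to-many Stable Fixtures problem, without changing any capacity. We show that the answer is yes when capacities are bounded: for $r\ge2$, every instance with $n$ agents and capacities at most $r$ has a solvable sub-instance with at least $r^{-O(r^4)}n$ agents. The proof finds an induced regular subgraph inside a near-feasible stable matching for much larger capacities. For $r=2$, we keep at least $2n/15-1$ agents in polynomial time. For $r\ge3$, our proof gives no efficient algorithm.

We also show that the link between odd cycles and deletions breaks down as soon as capacity 2 is allowed. An instance whose generalised stable partition has a single odd cycle can require $n/20$ deletions. Moreover, for every $\delta>0$, the minimum number of deletions is NP-hard to approximate within $n^{1-\delta}$, even if all capacities are at most 2.

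**Keywords:** Stable Matching, Stable Fixtures, Generalised Stable Partition, Agent Deletion

## 1 Introduction

Non-bipartite matching markets need not have stable outcomes, as Gale and Shapley [6] observed for the Stable Roommates problem (SR). Tan [15, 16] located the obstruction in the odd cycles of a *stable partition* and showed that deleting one agent from each of them is an optimal repair. Since these cycles are disjoint, two thirds of the agents can always be kept.

In the Stable Fixtures problem (SF) of Irving and Scott [10], an agent may take several partners, up to its capacity. Glitzner and Manlove [8] carried Tan's structure over to this setting by means of *generalised stable partitions* (GSPs). Odd cycles are again disjoint, and changing one capacity by one unit in each of them restores solvability.

Capacities are not always negotiable, however. A league may require the same number of games from every team while being free to decide which teams take part. This suggests the following question, which we have not found in the literature:

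> Does every SF instance contain a solvable sub-instance on a constant fraction of its agents?

The difficulty is that deleting an agent releases several partners at once. This can create new odd cycles as fast as it removes old ones.

### 1.1 Contributions

We answer the question positively for bounded capacities, with a constant that depends on the bound.

- Every instance with $n$ agents and capacities at most $r$, where $r\geq 2$, has a solvable sub-instance with at least $r^{-O(r^4)}n$ agents (Theorem 4.6). We are not aware of an earlier linear bound even for $r=2$.
- For capacities at most 2, a solvable sub-instance with at least $2n/15-1$ agents can be found in polynomial time (Theorem 4.4).
- Repairing odd cycles one at a time can be expensive. With all capacities equal to 2, a single odd cycle can force $n/20$ deletions (Theorem 3.6).
- For every $\delta>0$, the minimum number of deletions is NP-hard to approximate within $n^{1-\delta}$, even for capacities at most 2 (Theorem 3.7). Bérczi, Csáji and Király [2] had shown NP-hardness of the exact problem for capacities at most 3. Since capacity 1 is tractable, our capacity bound is best possible unless P = NP.

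### 1.2 Structure of the Paper

Section 2 gives definitions and related work. Section 3 contains the negative results. Section 4 derives the positive results, using a graph-theoretic statement that is proved in Section 5. Section 6 lists open problems.

## 2 Background

### 2.1 Stable Fixtures and Sub-instances

**Definition 2.1 (SF Instance).** An instance $I=(A,\succ,c)$ consists of agents $A=\{a_1,\dots,a_n\}$. Each $a_i$ has a positive integer capacity $c_i$ and a strict ranking $\succ_i$ of the other agents. SR is the case in which all capacities are 1.

**Definition 2.2 (Stability).** A *matching* $M$ is a simple graph on $A$ in which each $a_i$ has at most $c_i$ neighbours, called its *partners*. The agent is *full* if it has exactly $c_i$ partners. An agent $a$ *dominates* a pair $\{a,b\}\notin M$ if $a$ is full and prefers each of its partners to $b$. The matching is *stable* if every pair outside $M$ is dominated by one of its members. An instance is *solvable* if it has a stable matching.

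**Definition 2.3 (Sub-instance).** For $S\subseteq A$, the *sub-instance* $I[S]$ restricts the rankings to $S$ and keeps the capacities. A set $X$ is *removable* if $I[A\setminus X]$ is solvable. We write $\operatorname{del}(I)$ for the least size of a removable set, and $\operatorname{sol}(I)=n-\operatorname{del}(I)$.

With *incomplete lists*, only mutually listed pairs may be matched, and only these need to be dominated. The next lemma lets us move freely between the two models.

**Lemma 2.4.** *Let $I$ have incomplete lists, and obtain $\bar I$ by appending the missing agents to each list in index order. For every $S$, the instance $I[S]$ is solvable if and only if $\bar I[S]$ is.*

*Proof.* An agent that dominates an original pair has only original partners. Hence removing the appended pairs from a stable matching of $\bar I[S]$ leaves a stable matching of $I[S]$.

Conversely, take a stable matching of $I[S]$. Scan the appended pairs $\{a_i,a_j\}$, $i<j$, in lexicographic order, and add a pair whenever neither member is full. Each agent meets its appended pairs in order of preference, so every rejected pair is dominated. Original pairs remain dominated. ∎

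### 2.2 Odd Cycles, Near-Feasibility and Deletion

A GSP is equivalent to a *stable half-matching* [8]. This assigns weights $0$, $\frac12$ or $1$ to pairs and respects the capacities. In addition, every pair of weight below 1 has a member whose capacity is exhausted by pairs that it likes at least as much. The pairs of weight $\frac12$ form disjoint cycles. An *odd cycle* will always mean one of these cycles of odd length, so its length is at least 3.

**Theorem 2.5 ([8]; part (iii) from [7, Theorem 3.6]).** *Let $I$ be an SF instance with $n$ agents and capacities at most $n-1$.*

1. *All GSPs of $I$ have the same odd cycles. Their number $o(I)$ is at most $n/3$, and $I$ is solvable if and only if $o(I)=0$.*
2. *Lowering by one the capacity of one agent in each odd cycle gives a solvable instance. A stable matching of it can be found in $O(n^3)$ time.*
3. *If $(A,\succ,c')$ is solvable, then $\sum_i|c_i'-c_i|\ge o(I)$.*

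We refer to these statements as (i)–(iii). A near-feasibility result similar to (ii) is due to Csáji [5]. In SR, lowering a capacity is the same as deleting the agent, and one recovers Tan's theorem.

**Theorem 2.6 ([16]; see also [2]).** *For an SR instance, $\operatorname{del}(I)=o(I)\le n/3$, and a smallest removable set can be found in polynomial time.*

The closest earlier work on deletion in SF is that of Bérczi, Csáji and Király, from which we use the following.

**Theorem 2.7 ([2]).** *Given an SR instance and a set $T$ of its agents, it is NP-complete to decide whether some subset of $T$ is removable.*

### 2.3 Regular Subgraphs and Sunflowers

Sections 4 and 5 adapt several ideas from extremal graph theory.

- The greedy extraction of induced cycles follows Henning, Joos, Löwenstein and Sasse [9].
- The use of sunflowers of matchings to find regular subhypergraphs comes from Janzer, Sudakov and Tomon [11]; see also [4].
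- Our codegree bound is in the spirit of Loh, Tait, Timmons and Zhou [13].
- Our sampling step is related to that of Kwan, Letzter, Sudakov and Tran [12].

We also need the vector form [1] of the Erdős–Szemerédi sunflower conjecture. Naslund and Sawin [14] treated three petals by the slice rank method, and Bucić, He and Lee [3] recently proved the conjecture in general. We claim no novelty for Lemma 5.1, and include a short proof in order to have explicit constants.

## 3 Odd Cycles Do Not Control Deletions

### 3.1 Cyclic Instances

An instance on $a_1,\dots,a_s$ is *cyclic* if each $a_i$ has the ranking $a_{i+1},a_{i+2},\dots,a_{i-1}$, with indices modulo $s$. Every sub-instance of a cyclic instance is cyclic.

**Lemma 3.1.** *In a cyclic instance with $s\ge4$ agents and capacities in $\{1,2\}$, every agent is full in every stable matching.*

*Proof.* Suppose, without loss of generality, that $a_s$ is not full. Since $a_{s-1}$ ranks $a_s$ first, these two agents are partners, and $a_s$ has no other partner.

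Each $a_i$ with $i\le s-2$ must therefore dominate $\{a_i,a_s\}$. So $a_i$ is full, and its partners lie among $a_{i+1},\dots,a_{s-1}$. No two of these $s-2$ agents are partners, as the later one would then have an earlier partner. Hence all of them are matched to $a_{s-1}$, which has $s-1\ge3$ partners, a contradiction. ∎

**Example 3.2.** In a cyclic instance, give $a_1$ capacity 1 and all other agents capacity 2. A sub-instance containing $a_1$ has odd total capacity, so it is unsolvable as soon as it has four agents. Thus an inclusion-maximal solvable set can have at most three agents, however large the instance is. In SR, by contrast, any prescribed agent belongs to a largest solvable sub-instance.

**Lemma 3.3.** *Consider a cyclic instance with $4k+2$ agents, $k\ge1$, in which two opposite agents have capacity 1 and the others have capacity 2. It has a stable matching in which every agent is full.*

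*Proof.* Divide the circle into $2k+2$ arcs: the two agents of capacity 1, and $2k$ pairs of consecutive agents. Match each agent to all members of the opposite arc. Every agent is then full.

For an unmatched pair in different arcs, one member, reading its list, passes its whole opposite arc before reaching the other member. It therefore dominates the pair. A pair within an arc is dominated by its second member, who ranks the first one last. ∎

### 3.2 One Odd Cycle Can Force Linearly Many Deletions

The obstruction in Example 3.2 disappears when $a_1$ is deleted. We now chain cyclic instances together so that removing the obstruction from one passes it to the next.

**Definition 3.4 (Ladder).** A *ladder of length $m\ge1$* consists of a group $R_0$ of $4m+2$ agents, groups $R_1,\dots,R_m$ of ten agents each, and one further agent $u$. All capacities are 2. Each $R_t$ is arranged in a circle and has two distinguished opposite agents $p_t,q_t$.

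The *links* are the pairs $\{q_{t-1},p_t\}$ for $1\le t\le m$, and $\{q_m,u\}$. The ladder may also be *anchored* at an outside agent $w$ by a link $\{w,p_0\}$. The link containing $p_t$ is the *entry link* of $R_t$.

Linked agents rank each other first. Each group member then lists the remaining members of $R_m,R_{m-1},\dots,R_0$, in this order. It ranks its own group cyclically and each other group arbitrarily. No other pair involving a ladder agent is acceptable.

A link belongs to every stable matching of every sub-instance containing both its ends.

For an anchored ladder, define the *standard matching* to consist of all links together with the matching of Lemma 3.3 in each group. It dominates every unmatched acceptable pair in the ladder. Within a group this follows from Lemma 3.3, and a pair between groups is dominated by its member in the later group.

**Lemma 3.5.** *Let $X$ be a removable set of an instance containing a ladder of length $m$. If the entry link of $R_0$ does not exist or meets $X$, then $|X|\ge3m/4$.*

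*Proof.* Let $M$ be stable after deleting $X$. An *overflow pair* is a pair of $M$ that joins two different groups and is not a link. The *upper partners* of a group member are those partners that it ranks above its own group, namely its linked agent and its overflow partners in later groups. A surviving group member is *open* if it has fewer than two upper partners. A group is *sound* if it has at least four open members.

*Claim 1. In a sound group, every open member is full, and all its partners are upper partners or belong to the group.*

Consider the cyclic instance on the open members, where each has capacity 2 minus its number of upper partners. An agent that dominates a pair within the group has no overflow partner in an earlier group. Hence the restriction of $M$ is stable in this cyclic instance, and Lemma 3.1 gives the claim.

*Claim 2. If $R_t$ is sound, then every survivor in $R_t\cup\dots\cup R_m$ is full and has no overflow partner in $R_0\cup\dots\cup R_{t-1}$.*

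For members of $R_t$, this follows from Claim 1. For an agent $a$ in a later group, choose an open $b\in R_t$ that is not its partner. By Claim 1, $b$ has a partner in $R_t$, and it prefers $a$ to that partner. So $a$ must dominate $\{a,b\}$, which gives the claim.

*Claim 3. If $R_0$ and $R_t$ are sound, where $t\ge1$, then the entry link of $R_t$ meets $X$.*

By Claim 2 for $R_0$, every survivor in $R_0\cup\dots\cup R_{t-1}$ has two partners. Thus an even number of pairs of $M$ leave this set. No overflow pair does so, by Claim 2 for $R_t$, and $M$ contains no entry link of $R_0$. The only remaining candidate is the entry link of $R_t$, which is therefore not in $M$. One of its ends must have been deleted.

Now let $h$ be the number of unsound groups among $R_1,\dots,R_m$. By Claim 1, the later end of an overflow pair is an open member of one of these groups. There are at most $3h$ such agents, and so at most $6h$ overflow pairs.

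Each overflow pair supplies one upper partner, and links supply at most two per group. Hence these $h$ groups contain at most $(6h+2h)/2=4h$ survivors that are not open. This gives
$$|X|\ge10h-3h-4h=3h.$$

If $R_0$ is also unsound, the same count over all $h+1$ unsound groups gives
$$|X|\ge(10h+4m+2)-3(h+1)-(4h+1)\ge4m-2\ge 3m/4.$$
If $R_0$ is sound, then Claim 3 gives $|X|\ge m-h$, because links are disjoint. Thus $|X|\ge\max\{3h,m-h\}\ge3m/4$. ∎

**Theorem 3.6.** *For every $m\ge3$, there is an SF instance $I$ with $n=14m+3$ agents, complete lists and all capacities 2, such that $o(I)=1$ and $\operatorname{del}(I)\ge n/20$.*

*Proof.* Take an unanchored ladder of length $m$ and complete its lists by Lemma 2.4. Lemma 3.5 gives $\operatorname{del}(I)\ge3m/4\ge n/20$, so in particular $o(I)\ge1$.

Lowering the capacity of $p_0$ by one makes the instance solvable, by the standard matching without its anchor link. Hence $o(I)\le1$ by Theorem 2.5(iii). ∎

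### 3.3 Inapproximability

**Theorem 3.7.** *For every fixed $\delta>0$, it is NP-hard to approximate $\operatorname{del}(I)$ within a factor $n^{1-\delta}$, even with complete lists and capacities at most 2.*

*Proof.* We may assume $\delta<1$. Let $(J,T)$ be an instance of the problem in Theorem 2.7, with $k$ agents, and put $m=\lceil(36k^2)^{1/\delta}\rceil$. For each agent $w\notin T$, raise its capacity to 2 and anchor a separate ladder of length $m$ at $w$. The resulting instance $I$ has $n\le18km$ agents. By Lemma 2.4, completing its lists does not change $\operatorname{del}(I)$.

Suppose that $X\subseteq T$ is removable in $J$. A stable matching of the remainder of $J$, together with the standard matchings of the ladders, shows that $X$ is removable in $I$. Thus $\operatorname{del}(I)\le k$.

Suppose instead that no subset of $T$ is removable in $J$, and let $X$ be removable in $I$. If $X$ missed all anchor links, then every $w\notin T$ would survive and spend exactly one unit of capacity on its link. A stable matching would then restrict to a stable matching of $J$ with only agents of $T$ deleted, a contradiction. So Lemma 3.5 applies to some ladder, and $\operatorname{del}(I)\ge3m/4$.

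Finally, $k\,n^{1-\delta}\le18k^2m^{1-\delta}\le m/2$, so an $n^{1-\delta}$-approximation distinguishes the two cases. ∎

## 4 Towards Large Solvable Sub-instances

In view of Section 3, we will ignore the odd cycles of the given instance. Instead, we compute a stable matching for larger capacities and delete agents until the remaining degrees are exactly right.

### 4.1 Inflating the Capacities

**Lemma 4.1.** *Let $I=(A,\succ,c)$, and let $M$ be stable in $(A,\succ,c')$ for some capacity function $c'$. Suppose that every $a_i\in S$ has exactly $c_i$ partners in $S$. Then the induced subgraph $M[S]$ is stable in $I[S]$.*

*Proof.* A pair $\{a,b\}\subseteq S$ outside $M$ is dominated in $M$ by one of its members, say $a$. In $M[S]$, this agent is full with respect to $c$ and has a subset of its former partners. It therefore still dominates the pair. ∎

**Example 4.2.** Table 1 shows the cyclic preferences on six agents. With all capacities 2, the instance has the GSP
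$$(a_1\,a_3\,a_5)(a_2\,a_4\,a_6)(a_1\,a_4)(a_2\,a_5)(a_3\,a_6),$$
so it is unsolvable. With all capacities 3, the boxed entries form a stable matching. In this matching, $\{a_1,a_3,a_4,a_6\}$ induces a 4-cycle, so these agents form a solvable sub-instance for capacity 2.

*Table 1. A stable matching for capacity 3, indicated by boxes.*

| Agent | 1st | 2nd | 3rd | 4th | 5th |
|---|---|---|---|---|---|
| $a_1$ | $a_2$ | $\boxed{a_3}$ | $\boxed{a_4}$ | $\boxed{a_5}$ | $a_6$ |
| $a_2$ | $a_3$ | $\boxed{a_4}$ | $\boxed{a_5}$ | $\boxed{a_6}$ | $a_1$ |
| $a_3$ | $a_4$ | $\boxed{a_5}$ | $\boxed{a_6}$ | $\boxed{a_1}$ | $a_2$ |
| $a_4$ | $a_5$ | $\boxed{a_6}$ | $\boxed{a_1}$ | $\boxed{a_2}$ | $a_3$ |
| $a_5$ | $a_6$ | $\boxed{a_1}$ | $\boxed{a_2}$ | $\boxed{a_3}$ | $a_4$ |
| $a_6$ | $a_1$ | $\boxed{a_2}$ | $\boxed{a_3}$ | $\boxed{a_4}$ | $a_5$ |

The inflated instance may itself be unsolvable. However, Lemma 4.1 allows any $c'$, so a near-feasible matching is enough.

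**Lemma 4.3.** *Given complete preferences on $n$ agents and an integer $2\le K\le n-1$, one can find in $O(n^3)$ time a matching $M$ that is stable for some capacity function, has maximum degree at most $K$, and satisfies*
$$2|M|\ge\left(K-\tfrac13\right)n-\tfrac14(K+1)^2.$$

*Proof.* Apply Theorem 2.5(ii) with all capacities equal to $K$. The lowered capacities sum to at least $(K-\frac13)n$.

By stability, agents that are not full are pairwise matched. If there are $j$ of them, their total unused capacity is at most $j(K-j+1)\le(K+1)^2/4$. ∎

### 4.2 An Algorithm for Capacities at Most 2

**Theorem 4.4.** *Let $I$ have $n$ agents and capacities at most 2. A solvable sub-instance with at least $2n/15-1$ agents can be found in polynomial time. If all capacities equal 2, the bound improves to $n/6-1$.*

*Proof.* First suppose that all capacities equal 2. We may assume $n\ge4$. Compute $M$ by Lemma 4.3 with $K=3$, so that $|M|\ge4n/3-2$.

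Start with $S=\varnothing$. While the current graph contains a cycle, take a shortest one, add its vertices to $S$, and delete them and their neighbours. Each chosen cycle is induced, and no edge joins two chosen cycles. Hence $M[S]$ is 2-regular, and $I[S]$ is solvable by Lemma 4.1.

Let $W$ be the set of neighbours of $S$ outside $S$. As degrees are at most 3, we have $|W|\le|S|$, and at most $|S|+3|W|$ edges meet $S\cup W$. The other edges form a forest on $n-|S|-|W|$ vertices. Therefore
$$4n/3-2\le|M|\le n+2|W|\le n+2|S|,$$
which gives $|S|\ge n/6-1$.

In general, let $n_j$ agents have capacity $j$. Apply Theorem 2.6 to those of capacity 1 and the procedure above to those of capacity 2, and return the larger set. Its size is at least
$$\tfrac15\cdot\tfrac23n_1+\tfrac45\left(\tfrac16n_2-1\right)\ge\tfrac{2}{15}n-1.\qquad∎$$

### 4.3 Arbitrary Bounded Capacities

For larger capacities, the following statement takes the place of the existence of an induced cycle. We know of no published reference for it in this form, so we prove it in Section 5.

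**Proposition 4.5.** *For every $r\ge2$ there is an integer $K=K(r)$, with $24r\le K\le r^{O(r^4)}$, such that every graph with maximum degree at most $K$ and average degree at least $(1-\frac1{8r})K$ has a non-empty induced $r$-regular subgraph.*

This is all we need for the main theorem.

**Theorem 4.6.** *For every $r\ge2$ there is $\varepsilon_r\ge r^{-O(r^4)}$ such that every SF instance $I$ with $n$ agents and capacities at most $r$ satisfies*
$$\operatorname{sol}(I)\ge\varepsilon_r n.$$
*This holds for both complete and incomplete lists.*

*Proof.* By Lemma 2.4, we may assume that the lists are complete. First suppose that all capacities equal $r$, and let $K=K(r)$. We show that $\operatorname{sol}(I)\ge n/K^2$. If $n<K^2$, a single agent suffices.

Otherwise, Lemma 4.3 gives a matching $M$ with maximum degree at most $K$ and $2|M|\ge(K-1)n$. Let $S$ be a largest, possibly empty, set for which $M[S]$ is $r$-regular. Then $I[S]$ is solvable by Lemma 4.1.

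Let $W$ consist of $S$ and its neighbours, so that $|W|\le K|S|$. Remove from $M$ all edges meeting $W$. The resulting graph on $A$ has no non-empty induced $r$-regular subgraph, since such a subgraph would avoid $W$ and could be added to $S$. By Proposition 4.5,
$$(K-1)n-2K^2|S|<\left(1-\frac1{8r}\right)Kn.$$
As $K\ge24r$, this gives $2K^2|S|>\left(\frac K{8r}-1\right)n\ge2n$, as required.

In general, at least $n/r$ agents share a capacity $j\le r$. Restrict the instance to them, and apply the preceding argument if $j\ge2$, or Theorem 2.6 if $j=1$. We may therefore take $\varepsilon_r=1/\big(r\max_{2\le j\le r}K(j)^2\big)$. ∎

**Corollary 4.7.** *Let $r\ge2$ be an integer, and let $I$ have $n$ agents.*

1. *If the average capacity is at most $r$, then $\operatorname{sol}(I)\ge\varepsilon_{2r}n/2$.*
2. *If all capacities are at most $r$, then the agents can be partitioned into at most $1+\varepsilon_r^{-1}\ln n$ solvable sub-instances.*

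*Proof.* For the first part, at least half the agents have capacity at most $2r$. For the second, apply Theorem 4.6 repeatedly to the agents not yet placed. After $k$ rounds, at most $(1-\varepsilon_r)^kn$ of them remain. ∎

## 5 Finding an Induced Regular Subgraph

We now prove Proposition 4.5. The plan is to find two independent sets such that every vertex of the first has exactly $r$ neighbours in the second. These neighbourhoods form a hypergraph, and an $r$-regular subhypergraph of it gives the required subgraph.

Throughout, fix $r\ge2$ and put
$$\kappa=256r^2,\qquad\Delta=(6\kappa)^{2r^2}.$$

### 5.1 Sunflowers and Regular Subhypergraphs

An *$r$-sunflower* in $[D]^m=\{1,\dots,D\}^m$ consists of $r$ distinct vectors whose entries, in each coordinate, are either all equal or pairwise different.

A *slice* is a function of $r$ variables that is the product of a function of one variable and a function of the others. We use Tao's slice rank lemma [17]: a function $\mathcal F^r\to\mathbb Q$ that is non-zero exactly on the diagonal is not a sum of fewer than $|\mathcal F|$ slices.

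**Lemma 5.1 (cf. [3, 14]).** *If $\mathcal F\subseteq[D]^m$ contains no $r$-sunflower, then $|\mathcal F|\le(r^2D^{1-1/r})^m$.*

*Proof.* For $x\in[D]^r$ and $0\le j\le r-1$, let
$$P_j(x)=\prod_{1\le h<l\le j}\frac{x_l-x_h}{x_r-x_h}$$
if $x_r\notin\{x_1,\dots,x_{j-1}\}$, and let $P_j(x)=0$ otherwise. In particular, $P_0=P_1=1$. Define
$$V_j=P_j\cdot\mathbf 1[x_{j+1}=\dots=x_r],\qquad U_j=V_j\cdot\mathbf 1[x_r\notin\{x_1,\dots,x_j\}].$$

We claim that $V_j=U_{j-1}+U_j$ for $j\ge1$. If $x_j\ne x_r$, then $U_{j-1}=0$ and $V_j=U_j$. If $x_j=x_r$, then $U_j=0$, and $V_j=U_{j-1}$ because the factors with $l=j$ equal 1. Consequently,
$$\Phi:=\sum_{j=1}^{r-1}(-1)^{j-1}V_j=U_0+(-1)^rU_{r-1}.$$
Here $U_0$ is the indicator that all entries are equal, while $U_{r-1}$ vanishes unless they are pairwise different.

Moreover, $V_j$ is a polynomial of degree at most $j-1$ in $x_j$, with coefficients depending only on the other variables. So $\Phi$ is a sum of at most $r^2$ terms $x_j^eg(x)$, where $g$ does not depend on $x_j$.

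For $X_1,\dots,X_r\in\mathcal F$, consider
$$\prod_{t=1}^m\Phi(X_{1,t},\dots,X_{r,t}).$$
As there is no sunflower, this equals 1 on the diagonal and 0 elsewhere. Expand it into at most $r^{2m}$ products. In each product, some index $j$ is selected in at least $m/r$ coordinates. Splitting according to the values of $X_j$ in the other coordinates writes that product as a sum of at most $D^{m(1-1/r)}$ slices. Tao's lemma completes the proof. ∎

**Lemma 5.2.** *Let $H$ be an $r$-uniform hypergraph, with repeated edges allowed, that has $N\ge1$ vertices, $E\ge\Delta N/\kappa$ edges and maximum degree at most $\Delta$. Then some non-empty set of edges covers each vertex either $0$ or $r$ times.*

*Proof.* Put $m=\lceil E/(2r\Delta)\rceil$ and $D=\lceil E/m\rceil$, so that $D\le2E/m$. If $m=1$, then $D=E\ge\Delta/\kappa$. Otherwise $m\le E/(r\Delta)$, and so $D\ge r\Delta$. In both cases $D\geq\Delta/\kappa>(6\kappa)^{r^2+r}$, whence
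$$D^{1/r}>4r^2(6\kappa)^r.\tag{1}$$

Any $m-1$ edges meet at most $(m-1)r\Delta<E/2$ edges. Hence there are at least $(E/2)^m$ sequences of $m$ pairwise disjoint edges.

Place the edges into distinct cells of an $m\times D$ array, uniformly at random. With probability at least $m^{-m}$, a given sequence has its $t$-th edge in row $t$ for every $t$. Fix a placement for which at least $(E/(2m))^m\ge(D/4)^m$ sequences have this property, and identify them with vectors in $[D]^m$.

Each sequence covers $rm$ vertices. Since $N/(rm)\le2\kappa$, the number of possible covered sets is at most
$$\binom N{rm}\le\left(\frac{eN}{rm}\right)^{rm}\le(6\kappa)^{rm}.$$
Thus at least $\big(D/(4(6\kappa)^r)\big)^m$ of the sequences cover the same set. By (1) and Lemma 5.1, some $r$ of them form a sunflower.

Discard the edges common to these $r$ sequences. What remains is $r$ non-empty families of pairwise disjoint edges. They share no edge and cover the same vertices, so their union is the required set. ∎

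### 5.2 Few Pairs Have Many Common Neighbours

Define
$$\lambda=\frac{2r^2}{\Delta},\quad\mu=\frac{r!}{8\lambda^r},\quad\theta=\frac1{8r\mu},\quad\rho=4^r,\quad L=\frac{2\rho}\theta,\quad K=L^{r+2}.$$
The numbers $1/\lambda$, $L$ and $K$ are integers, and $24r\le K\le r^{O(r^4)}$. We also have
$$\theta\le\lambda\le\frac1{8r^2},\qquad L\le\theta K,\qquad\lambda+\mu\le K.$$

Call two distinct vertices *close* if they have more than $\theta K$ common neighbours.

**Lemma 5.3.** *Let $G$ have maximum degree at most $K$, no clique on $r+1$ vertices, and no induced complete bipartite graph $K_{r,r}$. Then each vertex is close to fewer than $L$ others.*

*Proof.* Any $\rho$ vertices contain a clique or an independent set of size $r$, by the standard bound on Ramsey numbers. If they have a common neighbour, the clique is impossible. It follows that an independent $r$-set has fewer than $\rho$ common neighbours, since otherwise we would find an induced $K_{r,r}$.

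Suppose that $v$ is close to every member of a set $W$ of size $L$. There are more than $\theta KL$ adjacent pairs $(x,w)$ with $x\in N(v)$ and $w\in W$. Vertices $x$ with fewer than $\rho$ neighbours in $W$ account for at most $\rho K=\theta KL/2$ of them.

So more than $\theta K/2$ vertices have at least $\rho$ neighbours in $W$. Each is a common neighbour of an independent $r$-subset of $W$. Hence $\theta K/2<\rho L^r$, that is, $K<L^{r+1}$, a contradiction. ∎

### 5.3 Proof of Proposition 4.5

Suppose that $G$ is a counterexample with $n$ vertices. A clique on $r+1$ vertices and $K_{r,r}$ are both $r$-regular, so Lemma 5.3 applies.

A *clean star* $(y,Q)$ consists of a *centre* $y$ and an independent set $Q\subseteq N(y)$ of $r$ *leaves*, such that no two vertices of $Q\cup\{y\}$ are close.

**Counting clean stars.** By Markov's inequality, at least $n/2$ vertices $y$ have degree at least $(1-\frac1{4r})K$. For such a centre, choose the leaves one at a time. At each step, exclude:

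- earlier leaves, and vertices close to $y$ or to an earlier leaf, which together number at most $rL$;
- neighbours of earlier leaves, of which at most $r\theta K$ lie in $N(y)$.

This excludes at most $2r\theta K\le K/(4r)$ choices. Thus $y$ is the centre of at least
$$\frac{\big((1-\frac1{2r})K\big)^r}{r!}\ge\frac{K^r}{2\,r!}$$
clean stars.

**Sampling.** Independently colour each vertex red with probability $\lambda/K$, blue with probability $\mu/K$, and otherwise leave it uncoloured. A vertex is *active* if it is blue and has at least $r$ red neighbours. A clean star $(y,Q)$ is *successful* if $y$ is blue, all of $Q$ is red, and the following hold:

- (a) no red vertex outside $Q$ has a neighbour in $Q\cup\{y\}$;
- (b) $y$ has no active neighbour;
- (c) each $x\in Q$ has at most $\Delta$ active neighbours.

Condition on $y$ being blue and $Q$ being red. This event has probability $\mu\lambda^r/K^{r+1}=r!/(8K^{r+1})$, and it does not affect the other colours.

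Condition (a) fails with probability at most $(r+1)\lambda\le1/8$.

For (b), at most $r\theta K$ neighbours of $y$ have a neighbour in $Q$. The expected number of blue vertices among them is at most $r\theta\mu=1/8$. Any other neighbour of $y$ is active with probability at most
$$\frac\mu K\binom Kr\left(\frac\lambda K\right)^r\le\frac1{8K}.$$
So (b) fails with probability at most $1/4$.

For (c), fix $x\in Q$ and consider its neighbours other than $y$. At most $r\theta K$ of them have a second neighbour in $Q$, and these again contribute at most $1/8$ in expectation. Each of the others needs $r-1$ further red neighbours, so it is active with probability at most
$$\frac\mu K\cdot\frac{\lambda^{r-1}}{(r-1)!}=\frac{\Delta}{16rK}.$$
The expected number of active neighbours of $x$ other than $y$ is therefore at most $\frac18+\frac\Delta{16r}\le\frac\Delta{8r}$. By Markov's inequality and a union bound over $Q$, condition (c) fails with probability at most $1/8$.

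Altogether, the star is successful with conditional probability at least $1/2$.

**Extracting the subgraph.** Let $E$ be the number of successful stars and $N$ the number of red vertices. We have
$$\mathbb E[E]\ge\frac n2\cdot\frac{K^r}{2\,r!}\cdot\frac{r!}{8K^{r+1}}\cdot\frac12=\frac n{64K},\qquad\mathbb E[N]=\frac{\lambda n}K.$$
Hence some colouring satisfies $E>N/(128\lambda)=\Delta N/\kappa$. Fix it, and note that $E\ge1$ and $N\ge r$.

Form a hypergraph on the red vertices, with one edge $Q$ for each successful star $(y,Q)$. By (a), $Q$ is the entire red neighbourhood of $y$, so different successful stars have different centres. Centres are active, so by (c) the hypergraph has maximum degree at most $\Delta$. Lemma 5.2 now gives a non-empty collection of successful stars in which every leaf that occurs does so exactly $r$ times.

Let $S$ consist of their centres and leaves. The centres are pairwise non-adjacent by (b). The leaves are pairwise non-adjacent by (a) and the independence of each $Q$. Finally, each centre is adjacent to exactly its own $r$ leaves. Thus $G[S]$ is $r$-regular, a contradiction. ∎

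## 6 Conclusion

Tan's theorem says both that odd cycles determine how many agents must be deleted and that a constant fraction of the agents can stay. In SF, the first statement fails already for capacity 2, where the minimum number of deletions becomes essentially inapproximable. The second holds for every fixed bound on the capacities.

Our constants are very small, and the only upper bound we know on the best possible $\varepsilon_r$ is $2/3$, from disjoint triangles in SR. We have not determined whether the fraction can be made independent of $r$. It also remains open whether a solvable sub-instance of linear size can be found in polynomial time for fixed $r\ge3$, since Lemma 5.2 gives no efficient procedure. Finally, it would be interesting to know whether the logarithmic number of parts in Corollary 4.7 can be replaced by a number depending only on $r$.
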